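# Sharp Rates for Step-Weighted Ergodic Lower Bounds in Subgradient Optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A subgradient method does not reveal its own accuracy. Larsson, Patriksson, and Strömberg (1996a) remedied this by averaging the linearizations of the objective, with the step lengths as weights, and minimizing the average over the feasible set. They proved that the resulting lower bounds converge, but gave no rate. We determine how fast these bounds can be made to converge by the choice of step lengths. All rates are worst-case, over programs with given bounds on the diameter and the subgradients, and over the choice of subgradients.

Suppose that an error $O(2^{-k})$ is required after $T_k$ iterations, for every $k$. If the dimension is unrestricted, we show that some step length rule, adaptive or not, achieves this if and only if $\sum_k 4^k/T_k<\infty$. Our main result concerns a fixed dimension $n\ge2$, programs with a sharp minimum, and bounded predetermined step lengths. For nondecreasing $T_k/4^k$, the condition then becomes

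$$\sum_k\left(4^k/T_k\right)^{(n+1)/(n-1)}<\infty ,$$

so the rate $1/\sqrt t$ is unattainable already in the plane. On the same programs, the step lengths $1/\sqrt{t+1}$ give an error of exact order $(\log t)^{(n-1)/(n+1)}/\sqrt t$. Finally, we use the computed lower bound as the target in Polyak's step length formula, with relaxation parameter $\theta\in(0,2)$. In unrestricted dimension, this method needs $\Theta(\varepsilon^{-(4-\theta)/(2-\theta)})$ iterations to certify accuracy $\varepsilon$.

## 2 Ergodic Lower Bounds and the Classical Estimate

For a convex function $f:\Re^n\to\Re$ and a nonempty compact convex set $X$, consider

$$[\mathrm P]\qquad f^*=\min_{x\in X}f(x).$$

Starting from $x^0\in X$, the conditional subgradient method (Larsson et al., 1996b) computes

$$x^{t+1}=P_X(x^t-\alpha_td^t),\qquad d^t=\gamma^t+\nu^t. \tag{1}$$

Here $P_X$ is the Euclidean projection, $\alpha_t>0$, $\gamma^t$ is any element of $\partial f(x^t)$, and $\nu^t$ belongs to the normal cone $N_X(x^t)$. We treat the traditional method, $\nu^t=0$, and the subgradient projection method, $\nu^t=P_{N_X(x^t)}(-\gamma^t)$. *Every result below holds for both.* Both satisfy $\|d^t\|\le\|\gamma^t\|$, and they coincide when $-\gamma^t$ is a feasible direction.

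An *instance* consists of $f$, $X$, $x^0$, and the choice of a subgradient in each iteration. It is *normalized* if $X$ has diameter at most 2 and all subgradients of $f$ on $X$ have norm at most 2. This can always be arranged by scaling.

Put $l_s(x)=f(x^s)+(\gamma^s)^T(x-x^s)$ and $A_t=\sum_{s<t}\alpha_s$, and define

$$f_t=\frac1{A_t}\sum_{s<t}\alpha_sl_s,\qquad f_t^*=\min_{x\in X}f_t(x),\qquad h_t^*=\min_{x\in X}l_t(x).$$

Both $f_t^*$ and $h_t^*$ are lower bounds on $f^*$. Let $\mathtt{UBD}_t=\min_{s\le t}f(x^s)$ and $\mathtt{LBD}_t=\max_{1\le s\le t}f_s^*$. Larsson et al. (1996a, Theorem 7) prove that $f_t^*\to f^*$ when

$$\textstyle\sum_t\alpha_t=\infty\quad\text{and}\quad\sum_t\alpha_t^2<\infty. \tag{2}$$

The following quantitative version is standard (cf. Nesterov, 2009, and Nemirovski et al., 2010).

**Proposition 1.** *On a normalized instance, for all $t\ge1$,*

$$\sum_{s<t}\alpha_s\left(f(x^s)-f_t^*\right)\le2+\frac12\sum_{s<t}\alpha_s^2\|d^s\|^2. \tag{3}$$

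*Proof.* Let $y$ minimize $f_t$ over $X$. Since $P_X$ is nonexpansive and $(\nu^s)^T(x^s-y)\ge0$,

$$2\alpha_s(\gamma^s)^T(x^s-y)\le\|x^s-y\|^2-\|x^{s+1}-y\|^2+\alpha_s^2\|d^s\|^2.$$

Sum over $s<t$. □

It is well known that (3) does not yield the rate $O(1/\sqrt t)$ for all $t$ simultaneously. For $\alpha_t=1/\sqrt{t+1}$ it gives $f^*-f_t^*=O(\log t/\sqrt t)$, although applying it to the last half of the iterations gives $\mathtt{UBD}_t-f^*=O(1/\sqrt t)$.

Later work avoids this loss by changing the procedure. Nesterov (2009) separates the weights from the step lengths and certifies a gap $O(1/\sqrt t)$. Other weights are studied by Gustavsson et al. (2015) and, with sharp constants for averaged iterates, by Zhu et al. (2026). Grimmer and Wang (2026) extract affine certificates from fixed-horizon guarantees. The limits proved below therefore belong to the step length weights, and not to the program [P].

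Logarithmic losses are known to be unavoidable for the *last iterate* (Harvey et al., 2019; Kornowski and Shamir, 2026), and Beretta et al. (2026) analyze their dependence on the dimension. Those results concern $f(x^t)-f^*$ and do not bound $f^*-f_t^*$ from below. To our knowledge, it has not been determined how much of the loss in (3) is real.

## 3 A Limit for All Step Length Rules

We first show that a single instance resists every choice of step lengths. It is a variant of the classical hard function for nonsmooth minimization (Nesterov, 2004, Section 3.2.1). Coordinate vectors are denoted by $e_i$.

**Lemma 2.** *For each $N$ there is a normalized instance in $\Re^{N+1}$ with the following property. For arbitrary positive step lengths, let $t_k$ be the first $t\in\{1,\dots,N\}$ with $f^*-f_t^*\le2^{-k}$, or $\infty$ if there is none. Then $\sum_{k\ge0}4^k/t_k\le2^{15}$.*

*Proof.* Number the coordinates $0,\dots,N$, and let

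$$X=\{x\ge0:\|x\|\le1\},\qquad f(x)=\tfrac12\|x\|^2+\max\{0,-x_1,\dots,-x_N\}.$$

Take $x^0=e_0$ and $\gamma^s=x^s-e_{s+1}$. By induction, $x^s$ is a convex combination of $e_0,\dots,e_s$, the vector $\gamma^s$ is a subgradient, $\nu^s=0$, and

$$x^{s+1}=(1-\beta_s)x^s+\beta_se_{s+1},\qquad\beta_s=\min\{\alpha_s,1\}.$$

Write $u_s=\|x^s\|^2$ and $w_s=\alpha_s/A_t$. Since $f^*=0$,

$$f^*-f_t^*\ge\tfrac12\sum_{s<t}w_su_s+\sum_{s<t}w_s(e_{s+1}-x^s)^Ty,\qquad y\in X. \tag{4}$$

Suppose that $f^*-f_t^*\le\varepsilon\le2^{-7}$ and $t\le2^{-9}\varepsilon^{-3}$. Taking $y=0$ gives $\sum w_su_s\le2\varepsilon$.

We claim that the long steps $I=\{s<t:\alpha_s>1\}$ carry at most half of the weight. Let $J=\{s\in I:u_s\le8\varepsilon\}$. The weight of $I\setminus J$ is at most $1/4$. For any $s$, let $s'$ be the last element of $I$ below $s$, or $-1$ if there is none. Then $x^s$ is a convex combination of $e_{s'+1},\dots,e_s$, so $u_s\ge1/(s-s')$. Hence $|J|\le8\varepsilon t$.

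The vector $z=\sum_{s\in J}e_{s+1}$ meets the support of each $x^s$ in at most one coordinate, so $z^Tx^s\le\sqrt{u_s}$. If $J\neq\emptyset$, then (4) with $y=z/\sqrt{|J|}$ gives

$$\sum_{s\in J}w_s\le\varepsilon\sqrt{|J|}+\sum_{s<t}w_s\sqrt{u_s}\le\sqrt{8\varepsilon^3t}+\sqrt{2\varepsilon}\le\tfrac14.$$

This proves the claim.

Put $\bar A_t=\sum_{s<t}\beta_s$ and $B_t=1+\sum_{s<t}\beta_s^2$. By the claim, $A_t\le2\bar A_t$, so $\sum_{s<t}\beta_su_s\le4\varepsilon\bar A_t$. On the other hand, $u_{s+1}\ge u_s-2\beta_su_s+\beta_s^2$ gives

$$2\sum_{s<t}\beta_su_s\ge1-u_m+\sum_{s<m}\beta_s^2,\qquad m\le t.$$

Using $m=t$, and then an $m<t$ with $u_m\le2\varepsilon$, we see that the left side is at least $\max\{B_t-1,\frac12\}\ge B_t/3$. Thus $B_t\le24\varepsilon\bar A_t$.

Let $\tau_m$ be the first $t\le N$ with $\bar A_t\ge2^mB_t$, or $\infty$ if there is none. We have shown that

$$t_k\ge\min\{2^{3k-9},\tau_{k-5}\},\qquad k\ge7.$$

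If $\tau_{m+1}<\infty$, then $\bar A_{\tau_m}\le2^mB_{\tau_m}+1$ by minimality, and therefore

$$\bar A_{\tau_{m+1}}-\bar A_{\tau_m}\ge(2^m-1)B_{\tau_{m+1}}. \tag{5}$$

By the Cauchy–Schwarz inequality, the square of the left side is at most $\tau_{m+1}(B_{\tau_{m+1}}-B_{\tau_m})$. For $m\ge1$ it follows that

$$4^{m-1}/\tau_{m+1}\le1/B_{\tau_m}-1/B_{\tau_{m+1}}.$$

These differences sum to at most 1. Hence $\sum_k4^k/t_k\le\sum_{k\le6}4^k+\sum_{k\ge7}2^{9-k}+4^7\le2^{15}$. □

**Theorem 3.** *Let $T_0,T_1,\dots$ be positive integers. The following are equivalent, where the estimates are uniform over the normalized instances of all dimensions.*

*(i) Some step length rule, which may depend on the instance in any way, gives $f^*-\mathtt{LBD}_{T_k}=O(2^{-k})$.*

*(ii) $\sum_k4^k/T_k<\infty$.*

*(iii) Some predetermined nonincreasing step lengths satisfying (2) give $\mathtt{UBD}_{T_k}-\mathtt{LBD}_{T_k}=O(2^{-k})$.*

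*Proof.* Suppose that the error in (i) is at most $2^{k_0-k}$, with $k_0$ a nonnegative integer. Lemma 2 with $N=\max_{k\le K}T_k$ gives $\sum_{k=k_0}^K4^k/T_k\le4^{k_0}2^{15}$ for every $K$, which proves (ii).

Given (ii), let $\alpha_t=\max\{2^k/T_k:T_k>t\}$. Then $\sum_t\alpha_t^2\le\sum_k4^k/T_k$ and $A_{T_k}\ge2^k$, so (iii) follows from Proposition 1. Clearly, (iii) implies (i). □

In particular, no rule attains the dimension-free rate $O(\sqrt{\log t/t})$. Moreover, every dimension-free rate that is attainable at all is attainable, up to a constant, under the conditions (2).

## 4 The Exact Rate in a Fixed Dimension

In a fixed dimension, a convex function cannot have large linearization errors at every scale. We measure this with the conjugate exponents

$$p=\frac{n+1}2,\qquad q=\frac{n+1}{n-1}\quad(q=\infty\text{ if }n=1).$$

**Definition 4.** *(Sharp instances and step classes.)* For $\mu\in(0,1]$, an instance is *$\mu$-sharp* if it has a solution $x^*$ with $f(x)-f^*\ge\mu\|x-x^*\|$ on $X$. For bounded step lengths, let $\bar\alpha=\max\{1,\sup_t\alpha_t\}$. Step $s$ has *class* $i$ if $4^{-i-1}\bar\alpha<\alpha_s\le4^{-i}\bar\alpha$. We write $\sigma_i(t)$ for the sum of $\alpha_s^2$ over the steps $s<t$ of class $i$.

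Proposition 1 bounds the error in terms of $\|\sigma(t)\|_1$. We shall replace this norm by $\|\sigma(t)\|_q$. The tool is a packing of spherical caps, an idea from the approximation of convex bodies by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975).

**Lemma 5.** *Let $0\in X\subset\Re^n$, and let $F$ be convex and nonnegative on $X$, with $F(0)=0$. Let $\omega_F(r)$ be the supremum of $g^Tx-F(x)$ over all $x\in X$ and $g\in\Re^n$ such that*

$$\|x\|\le r,\qquad\|g\|\le2,\qquad F(y)\ge F(x)+g^T(y-x)\quad\forall y\in X.$$

*If $r_i=4^{-i}r_0>0$, then $\sum_{i\ge0}(\omega_F(r_i)/r_i)^p$ is bounded by a constant depending only on $n$.*

*Proof.* For each nonzero term, choose an admissible pair $(x_i,g_i)$ with $\phi_i=g_i^Tx_i-F(x_i)\ge\omega_F(r_i)/2$. Put $\lambda_i=\phi_i/r_i\le2$. It suffices to bound $\sum\lambda_i^p$.

Group the indices according to the interval $(2^{m-1},2^m]$ containing $\phi_i$. Each group is finite, and if $i^*$ is its last index, then $\lambda_i\le2\cdot4^{i-i^*}\lambda_{i^*}$ within the group. At the cost of a constant factor, we may keep only these last indices, and only one parity of $m$. Of any two remaining numbers $\phi_i$, one is then at most half the other.

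Let $u_i=x_i/\|x_i\|$. If $\phi_j\le\phi_i/2$, then

$$g_j^Tx_i-\phi_j\le F(x_i)=g_i^Tx_i-\phi_i$$

implies $u_i^T(g_i-g_j)\ge\lambda_i/2$. Consequently, the cap

$$K_i=\{w:\|w-g_i\|\le1,\ u_i^T(w-g_i)>1-\lambda_i/2\}$$

misses the unit ball centered at $g_j$. The caps are thus pairwise disjoint. They lie in a ball of radius 3, and the volume of $K_i$ is at least $\lambda_i^{(n+1)/2}$ times a positive constant depending on $n$. □

**Lemma 6.** *For nonincreasing step lengths and a normalized $\mu$-sharp instance in $\Re^n$,*

$$A_t(f^*-f_t^*)\le6+C_n\mu^{-1}\|\sigma(t)\|_q,\qquad t\ge1,$$

*where $C_n$ depends only on $n$.*

*Proof.* Assume $x^*=0$ and $f^*=0$. Write $x^{s+1}=x^s-\alpha_s(d^s+w^s)$. By the properties of the projection, $w^s\in N_X(x^{s+1})$, $\|w^s\|\le2$, and $\|x^{s+1}-x^s\|\le2\alpha_s$. Put

$$\phi_s=\left[(d^s)^Tx^s-f(x^s)\right]+(w^s)^Tx^{s+1}.$$

Both terms are nonnegative. For $y\in X$ we have $(\gamma^s)^T(x^s-y)\le(d^s)^T(x^s-y)+(w^s)^T(x^{s+1}-y)$, whence

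$$-A_tf_t(y)\le\sum_{s<t}\alpha_s\phi_s+(x^t-x^0)^Ty\le\sum_{s<t}\alpha_s\phi_s+4. \tag{6}$$

Expanding $\|x^{s+1}+\alpha_sw^s\|^2=\|x^s-\alpha_sd^s\|^2$ gives

$$\|x^{s+1}\|^2\le\|x^s\|^2-2\alpha_s\left(\phi_s+f(x^s)\right)+4\alpha_s^2.$$

Let $R_s=2\alpha_s/\mu$. If $\|x^s\|\ge R_s$, sharpness yields $2\alpha_s\phi_s\le\|x^s\|^2-\|x^{s+1}\|^2$. Otherwise $\|x^{s+1}\|\le2R_s$. Hence $V_s=\max\{\|x^s\|,2R_s\}^2$ is nonincreasing.

If $\|x^s\|\ge3R_s$, then $\|x^{s+1}\|\ge2R_s$, so $2\alpha_s\phi_s\le V_s-V_{s+1}$ and $V_s\le4$. Such steps contribute at most 2 to (6).

For any other step of class $i$, both $x^s$ and $x^{s+1}$ have norm at most $3R_s\le r_i:=6\bar\alpha4^{-i}/\mu$. Since $r_i\le24\alpha_s/\mu$,

$$\alpha_s\phi_s\le\frac{24}\mu\,\alpha_s^2\,\frac{\omega_f(r_i)+\omega_0(r_i)}{r_i},$$

where $\omega_0$ belongs to the zero function. Sum these terms, and apply Hölder's inequality and Lemma 5. □

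For the converse we build a function that realizes the packing. Call $\lambda_0,\lambda_1,\dots$ a *profile* if it is positive and nonincreasing and $\|\lambda\|_p\le1$. Let $\kappa=1/(3\sqrt n)$.

**Lemma 7.** *For each $n\ge2$ there is a $\delta>0$ with the following property. For every profile $\lambda$ there are vectors $v_0,v_1,\dots\in\Re^n$, of norm at most 1 and with all components at least $\kappa$, and nonincreasing numbers $\eta_j$, with $\eta_0=\delta$ and $\eta_{j+1}\ge\delta\lambda_j$, such that*

$$v_i^T(v_i-v_j)\ge\eta_i,\qquad v_j^T(v_i-v_j)\le(j-i)\eta_i,\qquad i<j. \tag{7}$$

*Proof.* Let $\Sigma$ be the set of unit vectors whose components are all at least $1/(2\sqrt n)$. For $H\in(0,1]$, choose a maximal subset $\Sigma_H$ with mutual distances at least $2\sqrt H$. Comparing surface areas gives $|\Sigma_H|\ge cH^{1-p}$, where $c>0$ depends only on $n$.

Let $(\zeta_0,\zeta_1,\dots)=\delta(1,\lambda_0,\lambda_1,\dots)$, with $\delta\le1$. Divide the indices into consecutive *layers* as follows. If layer $m$ begins at index $j$, put $H_m=\zeta_j$ and give the layer $|\Sigma_{H_m}|$ indices. Set $\eta_i=H_m$ throughout the layer.

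The sum $Z_m$ of $\zeta_i^p$ over layer $m$ is at least $cH_m^{1-p}H_{m+1}^p$. Distinguishing whether or not $H_{m+1}\le H_m/2$, we obtain

$$H_{m+1}\le H_m/2+2^{p-1}Z_m/c.$$

Since $\sum Z_m\le2\delta^p$, it follows that $\sum_mH_m\le2\delta+2^{p+1}\delta^p/c$. Choose $\delta$ so that this is at most $1/4$.

Assign to layer $m$ the points of $\Sigma_{H_m}$, scaled to have squared norm $1-2\sum_{m'<m}H_{m'}\ge1/2$. Their components are at least $\kappa$. Now

$$v_i^T(v_i-v_j)=\tfrac12\left(\|v_i\|^2-\|v_j\|^2\right)+\tfrac12\|v_i-v_j\|^2.$$

For $i<j$ both terms are nonnegative. The second is at least $\eta_i$ if $i$ and $j$ share a layer, and the first is at least $\eta_i$ otherwise. Finally, $v_j^T(v_i-v_j)\le\frac12(\|v_i\|^2-\|v_j\|^2)\le\eta_i+\dots+\eta_{j-1}$. □

**Lemma 8.** *Let $n\ge2$, and let the step lengths be predetermined and bounded, with $\sum_t\alpha_t=\infty$. For every profile $\lambda$ there is a normalized $\kappa$-sharp instance in $\Re^n$ with*

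$$A_t(f^*-f_t^*)\ge c\Big(1+\sum_i\lambda_i\sigma_i(t)\Big),\qquad t\ge1,$$

*where $c>0$ depends only on $n$, $\alpha_0$, and $\bar\alpha$.*

*Proof.* With the data of Lemma 7, put $b_j=\kappa4^{-j}/8$ and $\rho_j=\eta_jb_j$, and let

$$X=\{x\ge0:\|x\|\le1\},\qquad f(x)=\sup_j\max\{v_j^Tx-\rho_j,\,-v_j^Tx\}.$$

Since $\rho_j\to0$, we have $f\ge0=f(0)$ everywhere, and $f(x)=\sup_j(v_j^Tx-\rho_j)\ge\kappa\|x\|$ on $X$. We use three facts.

(a) The set $\partial f(0)$ contains the segment from $0$ to $-v_j$, for every $j$.

(b) At every point of $X$ there is a subgradient with all components at least $\kappa$. Indeed, take a limit of vectors $v_j$ along indices that approach the supremum.

(c) If $b_j\le a\le2b_j$, the affine function $v_j^Tx-\rho_j$ is active at $av_j$. Indeed, (7) gives $av_j^T(v_j-v_k)\ge\rho_j$ for $k>j$, while for $i<j$ it gives

$$av_j^T(v_i-v_j)\le2(j-i)b_j\eta_i\le(b_i-b_j)\eta_i\le\rho_i-\rho_j.$$

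A *descent* from $2b_jv_j$ uses the subgradient $v_j$ as long as (c) applies, and then subgradients as in (b) until the origin is reached. For both versions of (1), each of its steps is $x^{s+1}=(x^s-\alpha_s\gamma^s)^+$. The descent is therefore over once its step lengths sum to at least $2b_j/\kappa$. The steps covered by (c) have total length at least $b_j$ and satisfy $l_s(0)=-\rho_j$. Thus a completed descent contributes at least $\eta_jb_j^2$ to

$$\Phi_t=-\sum_{s<t}\alpha_sl_s(0)\le A_t(f^*-f_t^*),$$

which is a sum of nonnegative terms.

The run begins with a descent from $x^0=2b_0v_0$, so $\Phi_t\ge\alpha_0\rho_0$ for all $t\ge1$. It continues in *rounds*, each starting at the origin. When the method is at the origin in iteration $t$, let $m$ be the least index with $\alpha_{t+1}+\dots+\alpha_m\ge\alpha_t$.

- If $\alpha_m>2\alpha_t$, *wait*: use the subgradient $0$ in iterations $t,\dots,m-1$, and repeat the test in iteration $m$.
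- Otherwise, let $j$ be the class of step $t$, so that $2b_j\le\kappa\alpha_t$. Use the subgradient $-(2b_j/\alpha_t)v_j$, which leads to $2b_jv_j$. A descent, whose last step is at the latest step $m$, ends the round.

Each wait more than doubles the tested step length, so the second case is eventually reached. Let this happen at step $t$, of class $j$. Each wait has length less than twice its tested step, so the waits of the round have total length at most $2\alpha_t$. The rest of the round has length at most $4\alpha_t$, and no step of the round exceeds $2\alpha_t$.

The squares of the step lengths of the round therefore sum to at most $12\alpha_t^2\le12\bar\alpha^216^{-j}$. Their classes $i$ satisfy $i\ge j-1$, so that $\eta_j\ge\delta\lambda_i$. Hence the contribution $\eta_jb_j^2$ is at least $c_1=\delta\kappa^2/(768\bar\alpha^2)$ times the share of the round in $\sum_i\lambda_i\sigma_i$. The initial descent and an unfinished round have a combined share of at most $14\bar\alpha^2$. We conclude that

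$$\Phi_t\ge\max\Big\{\alpha_0\rho_0,\ c_1\Big(\sum_i\lambda_i\sigma_i(t)-14\bar\alpha^2\Big)\Big\}.$$

Since $\rho_0=\delta\kappa/8$, the lemma follows. □

We can now prove our main result.

**Theorem 9.** *Let $n\ge2$ and $0<\mu\le1/(3\sqrt n)$. For predetermined step lengths, let $\mathcal E_t$ be the supremum of $f^*-\mathtt{LBD}_t$ over the normalized $\mu$-sharp instances in $\Re^n$.*

*(a) For $\alpha_t=1/\sqrt{t+1}$, with constants depending on $n$ and $\mu$,*

$$\mathcal E_t=\Theta\left(\frac{(\log t)^{(n-1)/(n+1)}}{\sqrt t}\right).$$

*(b) Let $T_0,T_1,\dots$ be positive integers such that $W_k=T_k/4^k$ is nondecreasing. Some bounded sequence of step lengths gives $\mathcal E_{T_k}=O(2^{-k})$ if and only if*

$$\sum_kW_k^{-(n+1)/(n-1)}<\infty.$$

*Proof.* (a) Here $A_t=\Theta(\sqrt t)$, and $\sigma(t)$ has $O(\log t)$ nonzero entries, each $O(1)$. Lemma 6 gives the upper estimate.

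For the lower estimate at iteration $T$, let $J=\lfloor\log_{16}T\rfloor+1$ and take a profile with $\lambda_i=(2J)^{-1/p}$ for $i<J$. Lemma 8 gives

$$f^*-f_t^*\ge c\,(2J)^{-1/p}\,\frac{\log(t+1)}{2\sqrt t},\qquad1\le t\le T.$$

The minimum of the right side over these $t$ has order $(\log T)^{1-1/p}/\sqrt T$.

(b) Suppose that the series converges. Let $\alpha_t=2^k/T_k$ for $T_{k-1}\le t<T_k$, with $T_{-1}=0$. These values at least halve from one $k$ to the next, so each class contains at most two of them. Hence $\|\sigma(t)\|_q\le2\|(1/W_k)\|_q$. Since $A_{T_k}\ge2^k$, Lemma 6 gives the assertion.

Conversely, suppose that $\mathcal E_{T_k}=O(2^{-k})$. Then $\sum\alpha_t=\infty$, since otherwise a first linearization with $l_0(x^*)<f^*$ would keep a weight bounded away from zero. Fix a profile $\lambda$, put $B_t=1+\sum_i\lambda_i\sigma_i(t)$, and let $\tau_m$ be the first $t$ with $A_t\ge2^mB_t$. By Lemma 8, there is an integer $k_0\ge0$, independent of $\lambda$, such that $\tau_{m+1}\le T_k$ for $k=m+1+k_0$. As in (5),

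$$A_{\tau_{m+1}}-A_{\tau_m}\ge(2^m-\bar\alpha)B_{\tau_{m+1}}.$$

Steps of class above $k$ contribute at most $T_k4^{-k}\bar\alpha=\bar\alpha W_k$ to the left side. If $W_k\le2^{k/2}$ and $k$ exceeds a threshold independent of $\lambda$, the remaining steps thus sum to at least $2^{m-1}B_{\tau_{m+1}}$. Their squares sum to at most $(B_{\tau_{m+1}}-B_{\tau_m})/\lambda_k$. The Cauchy–Schwarz inequality now gives

$$\lambda_k/W_k\le4^{k_0+2}\left(1/B_{\tau_m}-1/B_{\tau_{m+1}}\right).$$

If $W_k>2^{k/2}$, then $\lambda_k/W_k\le2^{-k/2}$. Hence $\sum_k\lambda_k/W_k$ is bounded uniformly over all profiles. Taking $\lambda_k$ proportional to $W_k^{1-q}$ for $k\le K$, with a negligible positive tail, bounds $\sum_{k\le K}W_k^{-q}$ uniformly in $K$. □

In the setting of Theorem 9, the rate $\sqrt{(\log t)^r/t}$ is thus attainable exactly when $r>(n-1)/(n+1)$. The dimension-free threshold from Theorem 3 is $r>1$. On the line, Lemma 6 shows that the steps $1/\sqrt{t+1}$ lose no logarithm on sharp instances.

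The instance of Lemma 8 uses different subgradients on different visits to the origin. Over any finite horizon, this can be avoided at the cost of one dimension and of the sharpness constant. Add a variable $z\in[0,\varepsilon]$ with cost $\varepsilon^2z$ and starting value $\varepsilon$. For small $\varepsilon$, the iterates are distinct and the errors are unchanged.

The negative parts of Theorem 9 hold a fortiori for general convex programs in $\Re^n$. We do not determine the exact fixed-dimensional rate for that larger class, nor for adaptive rules.

## 5 Application to Polyak Step Lengths

Larsson et al. (1996a) begin their experiments with the step lengths of Polyak (1969), which require an estimate of $f^*$. Their bounding procedure supplies such an estimate, so it is natural to connect the two. Let $\ell_t=\max\{h_0^*,\dots,h_t^*,f_1^*,\dots,f_t^*\}$. Stop if $\mathtt{UBD}_t-\ell_t\le\varepsilon$, and otherwise use

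$$\alpha_t=\theta\,\frac{f(x^t)-\ell_t}{\|d^t\|^2},\qquad0<\theta<2. \tag{8}$$

This rule requires no problem constants.

Level methods take their targets from the full cutting plane model and need $O(\varepsilon^{-2})$ iterations (Lemaréchal et al., 1995). Other ways of updating a lower estimate in Polyak's formula are given by Hazan and Kakade (2019) and Schaipp et al. (2024). For (8), the loss found in Section 3 becomes polynomial: a poor bound produces long steps, and these give large weights to poor linearizations.

**Theorem 10.** *Fix $\theta\in(0,2)$. Over the normalized instances of all dimensions, the largest number of iterations of the method (1), (8) is $\Theta(\varepsilon^{-(4-\theta)/(2-\theta)})$ as $\varepsilon\to0$. This order is attained with piecewise linear objectives on polytopes, in runs where every iterate is optimal.*

*Proof.* Put $\xi=2/\theta>1$. Constants in this proof depend only on $\theta$.

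*Upper estimate.* Suppose that the method does not stop in iterations $0,\dots,N$. Put $U=\mathtt{UBD}_N$ and $\varepsilon_s=U-\ell_s$. For $s\le N$,

$$\varepsilon<\varepsilon_s\le f(x^s)-\ell_s\le f(x^s)-h_s^*\le2\|d^s\|\le4.$$

In particular, (8) is well defined. Substitute (8) into (3), and use $f_t^*\le\ell_t$, $f(x^s)\ge U$, and $\theta<2$. This gives

$$A_t\varepsilon_t\le B_t:=2+\sum_{s<t}b_s,\qquad b_s=\alpha_s\varepsilon_s/\xi,\qquad t\le N, \tag{9}$$

where $\theta^2\varepsilon^2/8\le b_s\le8$.

Let $z_t=b_t/B_t$. Since $B_{t+1}\le5B_t$, we have $\sum z_t^2\le40\sum(1/B_t-1/B_{t+1})\le20$. By (9), $\alpha_t\ge\xi z_tA_t$, so for $t\ge1$,

$$\log\frac{A_{t+1}}{A_t}\ge\log(1+\xi z_t)\ge\xi\log\frac{B_{t+1}}{B_t}-\frac{\xi^2z_t^2}2.$$

If $B_N\ge3$, let $m$ be the first index with $B_m\ge3$. Then $B_m\le11$ and $A_m\ge\xi/4$. Summing from $m$ gives $A_N\ge cB_N^\xi$, and (9) yields $\varepsilon<B_N^{1-\xi}/c$. Whether or not $B_N\ge3$, we therefore have $B_N=O(\varepsilon^{-\theta/(2-\theta)})$. Finally, $N\le8B_N/(\theta\varepsilon)^2$.

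*Lower estimate.* Let $r=(2-\theta)/(4-\theta)$ and $a_t=\theta t^{-r}/4$. Define $E_1=\theta$ and $E_t=\theta+a_t+\sum_{s=1}^{t-1}a_s^2$ for $t\ge2$. Starting from $\alpha_0=\theta$, define recursively

$$\delta_t=\min_{1\le s\le t}\frac{E_s}{A_s},\qquad\alpha_t=\frac{a_t^2+a_{t+1}^2}{\theta\delta_t},\qquad t\ge1.$$

Given $N$, let $X=\{(z,y)\in[0,1]\times\Re^{N+1}:y\ge0,\ \sum y_i\le1\}$ and $f=\max\{0,l_0,\dots,l_N\}$, where

$$l_0=z-1,\qquad l_t=\left(a_ty_t-a_{t+1}y_{t+1}-a_t^2\right)/\alpha_t.$$

Consider the points $x^0=(1,a_1e_1)$ and $x^t=((1-\theta)^+,a_te_t)$. Each $l_t$ vanishes at $x^t$ and is nonpositive at the other points. Thus all the points are optimal, $f^*=0$, and $\gamma^t=\nabla l_t$ is a subgradient at $x^t$. The directions $-\gamma^t$ are feasible, and the points satisfy (1).

We check that the step lengths obey (8). The sum $\sum_{s<t}\alpha_sl_s$ telescopes, giving $f_t^*=-E_t/A_t$. Further, $h_0^*=-1=f_1^*$, and for $t\ge1$,

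$$h_t^*=-(a_t^2+a_{t+1})/\alpha_t\le-\delta_t,$$

because $a_t^2+a_{t+1}^2\le\theta a_{t+1}$. Hence $\ell_0=-1$, and $\ell_t=-\delta_t$ for $t\ge1$. Since $\|\gamma^0\|=1$ and $\|\gamma^t\|^2=\theta\delta_t/\alpha_t$, formula (8) holds.

It remains to estimate $\delta_t$, which does not depend on $N$. We have $E_t=\Theta(t^{1-2r})$ and $\delta_t\alpha_t\sim\xi a_t^2$. For large $t$, therefore, $\delta_t\alpha_t\ge a_t^2\ge E_{t+1}-E_t$. So the equality $\delta_t=E_t/A_t$ persists once it holds at some large $t$. It must hold at some large $t$: otherwise $\delta_t$ would eventually equal a constant $\delta>0$, and $E_t/A_t$ would tend to $\delta/\xi<\delta$.

For all large $t$ we thus have

$$\frac{A_{t+1}}{A_t}=1+\frac{a_t^2+a_{t+1}^2}{\theta E_t},\qquad\frac{E_{t+1}}{E_t}=1+\frac{a_t^2-(a_t-a_{t+1})}{E_t}.$$

As $a_t$ decreases and $a_t^2/E_t=O(1/t)$, the differences $\log(A_{t+1}/A_t)-\xi\log(E_{t+1}/E_t)$ are absolutely summable. Hence $A_t=\Theta(E_t^\xi)$ and

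$$\delta_t=\Theta\big(t^{-(1-2r)(\xi-1)}\big)=\Theta(t^{-r}).$$

In particular, $\|\gamma^t\|=\theta\delta_t/(a_t^2+a_{t+1}^2)^{1/2}$ is bounded by some $M\ge1$ independent of $t$ and $N$. Dividing $f$ by $M$ normalizes the instance without changing the iterates. The gap in iteration $N$ is then $\delta_N/M=\Theta(N^{-r})$. □

The classical choice $\theta=1$ thus costs $\Theta(\varepsilon^{-3})$ iterations. The restriction $\theta<2$ is necessary. For $\theta\ge2$, $f(x)=x^2/2$, $X=[-1,1]$, and $x^0=1$, the iterates alternate between $\pm1$ and $\ell_t\le-1/2$ for all $t$.
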